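# MINIMAX REGRET OF DIFFUSION BASED LEAST SQUARES: $p\log T$ PLUS $\sqrt p$ TIMES THE MIXING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax global regret of distributed least squares estimation. For $N$ nodes, a parameter in $\mathbb R^p$ and a combination matrix with mixing time $t_{\rm mix}$, a diffusion algorithm has regret at most $N[p\log T+O(t_{\rm mix}\sqrt p)]$ on all data of unit scale. It needs no strong convexity, excitation, gradient bound, projection or clipping. We prove that the coefficient of $\log T$ is exact and that the network term $t_{\rm mix}\sqrt p$ is also unavoidable, even with unlimited messages. We further obtain the minimax order for every horizon, dimension and mixing time. For $T\ge p^2$, this order is attained by sending only two $p$-vectors to each neighbor per round.

*Index Terms*— Minimax regret, distributed estimation, diffusion, least squares

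## I. INTRODUCTION

In diffusion based estimation, the nodes of a network fit a common linear model by alternating local adaptation with averaging over neighbors [2]. In [1], Sayin, Vanli and Kozat analyze the adapt-then-combine (ATC) least mean square algorithm on arbitrary data, with the cost of [3]. For $H$-strongly convex losses with gradients bounded by $G$, they bound the global regret by

$$\frac{NG^2}{2H}\Big(1+2\,\frac{2G+AD}{G}\,\frac{\theta}{1-\beta}\Big)(1+\log T),\tag{1}$$

where $A$ and $D$ bound the regressors and observations, and $\theta\beta^k$ bounds the averaging error after $k$ steps. The Hessian of a squared error has rank at most one, so the strong convexity hypothesis forces $p=1$.

Later bounds are stated through the spectral gap $\rho$. In [4], the authors obtain $O(N\rho^{-1/2}\log N\log T)$ for strongly convex losses. Without strong convexity, [5] gives $O(T^{3/4})$ for unconstrained regression. The closest work is [6], which gives $O(Np\rho^{-1/2}\log^2T)$ for exp-concave losses on bounded domains and for regression with clipped predictions. These bounds hold at every node, which is a stronger requirement than that of [1]. The lower bounds of [4], [6] concern a single node, and leave the global regret of [1] undetermined. Under statistical assumptions, logarithmic regret of diffusion least squares is proved in [7], and network independent leading terms are surveyed in [8].

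We find both terms of the optimal global regret. The first is the centralized $Np\log T$, familiar for $N=1$ from [10]. The second, the price of the network, grows as the *square root* of the dimension. In the gossip model of [6], our bound is $N[p\log T+O(\rho^{-1/2}(\sqrt p+\log N))]$.

The upper bound rests on the fact that gradients must be used at once, whereas curvature may arrive much later at little cost. The lower bound uses two distant groups of nodes whose observations nearly always cancel.

## II. DIFFUSION IMPLEMENTATION WITH DELAYED CURVATURE

Consider a connected undirected network of $N\ge2$ nodes with diameter $\delta$. In round $t$, node $i$ outputs $w_{i,t}\in\mathbb R^p$, receives a regressor $u_{i,t}\in\mathbb R^p$ and an observation $d_{i,t}\in\mathbb R$, and exchanges messages once with its neighbors. We scale the regressors so that $\|u_{i,t}\|\le1$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, $\|x\|_M^2=x^TMx$, and $J=\mathbf 1\mathbf 1^T/N$. A bar or "avg" denotes the average over nodes.

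Node $i$ holds vectors $b_{i,t},c_{i,t}$ and a matrix $R_{i,t}$. Its estimate and adaptation step are

$$\begin{aligned}
w_{i,t}&=R_{i,t}^{-1}(b_{i,t}+c_{i,t}), & g_{i,t}&=u_{i,t}(d_{i,t}-u_{i,t}^Tw_{i,t}),\\
\epsilon_{i,t}&=2\|u_{i,t}\|_{R_{i,t}^{-1}}+11\tau^2\|R_{i,t}^{-1}u_{i,t}\|^2,\quad & Q_{i,t}&=(1-\epsilon_{i,t})u_{i,t}u_{i,t}^T .
\end{aligned}\tag{2}$$

The combination steps accumulate these increments through $N\times N$ matrices $K_{t,s}$ and $P_{t,s}$:

$$\begin{aligned}
b_{j,t}&=\sum_{s<t}\sum_i[K_{t,s}]_{ji}\,g_{i,s},\\
(R_{j,t},c_{j,t})&=(\lambda I,0)+\sum_{s<t}\sum_i[P_{t,s}]_{ji}\,(Q_{i,s},\,Q_{i,s}w_{i,s}).
\end{aligned}\tag{3}$$

This is a distributed form of follow-the-approximate-leader [9], with information matrices shared as in [7]. The withheld fraction $\epsilon_{i,t}$ of the curvature will replace the gradient bound.

Let $1\le\tau\le L$, with $L$ an integer. We call (3) a **$(\tau,L)$-scheme** if there are numbers $\kappa_k$ and indicators $\pi_{t,s}\in\{0,1\}$ such that:

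1. $\pi_{t,s}$ is nondecreasing in $t$, is $0$ for $t\le s$, and is $1$ for $t\ge s+L$.
2. $\mathbf 1^TK_{t,s}=\mathbf 1^T$ and $\mathbf 1^TP_{t,s}=\pi_{t,s}\mathbf 1^T$.
3. $\|K_{t,s}-J\|$, $\|P_{t,s}-\pi_{t,s}J\|$ and $\|P_{t,s}-\pi_{t,s}J\|_\infty$ are at most $\kappa_{t-s}$.
4. $\sum_{k\ge1}\kappa_k\le\tau$ and $\sum_{k\ge1}k\kappa_k\le\tau L$.

We give three schemes. In each, condition 4 follows from $\sum_k2^{-\lfloor k/n\rfloor}\le2n$ and $\sum_kk2^{-\lfloor k/n\rfloor}\le4n^2$.

**Scheme A (plain ATC).** Let $\Gamma$ be doubly stochastic and supported on the network. Let $t_{\rm mix}$, assumed finite, be the least $k\ge1$ with $\|\Gamma^k-J\|_\infty\le1/4$. The condition $\|\Gamma^k-J\|_\infty\le\theta\beta^k$ used in the proof of (1) gives $t_{\rm mix}\le\lceil\log(4\theta)/(1-\beta)\rceil$ for $\theta\ge1$.

Each node adds its increments and then combines with $\Gamma$, so $K_{t,s}=P_{t,s}=\Gamma^{t-s}$. Submultiplicativity gives $\|\Gamma^k-J\|_\infty\le2\cdot4^{-\lfloor k/t_{\rm mix}\rfloor}$. The absolute column sums are at most $2$, so $\|\Gamma^k-J\|^2\le2\|\Gamma^k-J\|_\infty$. We may therefore take $\kappa_k=2\cdot2^{-\lfloor k/t_{\rm mix}\rfloor}$ and

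$$\tau=L=4t_{\rm mix}.$$

The other two schemes *run a matrix $C$ in frames of $n$ rounds*, as in [4]. After the first adaptation of a frame, the nodes set aside their accumulated sums and use the $n$ exchanges to apply $C$ to them. Increments arriving in the meantime are added locally. By round $s+k$, an increment of round $s$ has been multiplied by $C^m$, where $m\ge\lfloor k/n\rfloor-1$.

**Scheme B (accelerated gossip).** Let $\Gamma$ be symmetric, with $\rho=1-\|\Gamma-J\|\in(0,1)$, and put $n=\lceil\rho^{-1/2}\rceil$. Following [11], let $C=\mathsf T_n(\Gamma/(1-\rho))/\mathsf T_n(1/(1-\rho))$, where $\mathsf T_n$ is the Chebyshev polynomial. Since $\mathsf T_n(1+\rho)\ge1+n^2\rho$, we have $\|C-J\|\le1/2$.

For $b$, run $C$ in frames of $n$ rounds. For $(R,c)$, run $C^\nu$ in frames of $\nu n$ rounds, where $\nu=\lceil\log_2N\rceil+4$, and use only the result of the last completed frame. Then $P_{t,s}=0$ if $m=0$, and otherwise both norms of $P_{t,s}-J$ are at most $\sqrt N2^{-\nu m}\le2^{1-m}/\nu$. We may take $\kappa_k=2\cdot2^{-\lfloor k/n\rfloor}+(4/\nu)2^{-\lfloor k/(\nu n)\rfloor}$ and

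$$\tau=12n,\qquad L=3\nu n.$$

**Scheme C (vector messages).** A vector can be averaged exactly in $2\delta$ exchanges, by summing it up a breadth-first tree and sending the result back. Starting one column per round, the $p\times(p+1)$ array $(R,c)$ is averaged in $p+2\delta$ exchanges. Do this in frames and use only the last completed result, so that $P_{t,s}=\pi_{t,s}J$.

For $b$, use the fastest available rule among that of Scheme A, that of Scheme B, and running $J$ in frames of $2\delta$ rounds. Each neighbor is sent at most two $p$-vectors per round, and

$$\tau=4\min\{t_{\rm mix},\lceil\rho^{-1/2}\rceil,2\delta\},\qquad L=2p+8\delta .$$

Here $\delta\le2t_{\rm mix}$, because each row of $\Gamma^{t_{\rm mix}}$ has more than $N/2$ nonzero entries.

## III. MINIMAX REGRET BOUNDS

Let $f_{i,t}(w)=(d_{i,t}-u_{i,t}^Tw)^2$. The global regret of [1] charges every estimate for the data of every node:

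$$\mathrm{Regret}_T(w)=\frac1N\sum_{t=1}^T\sum_{j=1}^N\sum_{i=1}^N\big[f_{i,t}(w_{j,t})-f_{i,t}(w)\big].$$

The comparator $w$ may be chosen with hindsight. Its residuals are $r_{i,t}=d_{i,t}-u_{i,t}^Tw$, and we put $\sigma=\max_{i,\,t\le T}|r_{i,t}|$. The algorithm knows neither $\sigma$ nor $\|w\|$.

**Theorem 1.** *Run (2) with a $(\tau,L)$-scheme and $\lambda\ge64L$. For all data, all $T\ge1$ and all $w\in\mathbb R^p$, with $p_T=\min\{p,T/\lambda\}$,*

$$\frac{\mathrm{Regret}_T(w)}N\le\sigma^2p\log\Big(1+\frac T{p\lambda}\Big)+\lambda\|w\|^2+\sigma^2p_T\Big(2+\frac{22\tau^2}\lambda\Big).\tag{4}$$

*In particular, for $\Lambda=\max\{L,\tau\sqrt p\}$ and $\lambda=64\Lambda$,*

$$\mathrm{Regret}_T(w)\le N\sigma^2p\log(1+T/p)+N\Lambda\,(64\|w\|^2+\sigma^2).\tag{5}$$

Schemes A, B and C give, respectively,

$$\Lambda=4t_{\rm mix}\sqrt p,\qquad \Lambda=O\big(\rho^{-1/2}(\sqrt p+\log N)\big),\qquad \Lambda=O(p+\delta\sqrt p).$$

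Under the hypotheses of (1), we have $p=1$, $2u_{i,t}^2\ge H$ and $|2u_{i,t}r_{i,t}|\le G$, so $\sigma^2\le G^2/(2H)$. Thus (5) replaces the bracketed network factor in the coefficient of $\log T$ by $1$. For data that admit an exact fit, (5) gives constant regret.

For the converse, let $\mathcal V_T$ be the minimax value of $\mathbb E\,\mathrm{Regret}_T(w)$ on a given network. The supremum is over data and comparators with $\|u_{i,t}\|\le1$, $\|w\|\le1$ and $\sigma\le1$. The infimum is over all algorithms, which may be randomized, know $T$ and the network, and send messages of any size.

For an integer $\Delta\ge1$, we call the network **$\Delta$-separated** if it contains two sets of at least $N/4$ nodes at distance at least $2\Delta$.

**Theorem 2.** *On every network,*

$$\mathcal V_T/N\ge\max\{1,\ p\log(T/p^2)-11p\}.\tag{6}$$

*On every $\Delta$-separated network,*

$$\mathcal V_T/N\ge\tfrac1{512}\min\{T,\ \Delta^{2/3}T^{1/3},\ \Delta\sqrt p\},\tag{7}$$

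*and, for all $T\ge2p^{3/2}\Delta$,*

$$\mathcal V_T/N\ge p\log T+\tfrac1{512}\Delta\sqrt p-p\log(p^2\Delta)-12p.\tag{8}$$

**Corollary.** *For an integer $t_*\ge1$, let $\mathcal V^*_T$ be the supremum of $\mathcal V_T/N$ over networks with $t_{\rm mix}\le t_*$. For all $T$, $p$ and $t_*$, with universal constants,*

$$\mathcal V_T^*=\Theta\Big(p\log\big(1+\sqrt T/p\big)+\min\{T,\ t_*^{2/3}T^{1/3},\ t_*\sqrt p\}\Big).\tag{9}$$

*There is a universal $C_0$ such that, for $t_*\ge C_0\sqrt p\log(2p)$ and all $T\ge p^{3/2}t_*$,*

$$\mathcal V_T^*=p\log T+\Theta(t_*\sqrt p).\tag{10}$$

*Messages of two $p$-vectors suffice for (10), and for (9) when $T\ge p^2$.*

Large paths, rings and square grids are $\Omega(\delta)$-separated. On each of them, (8) and Scheme C likewise give $\mathcal V_T/N=p\log T+\Theta(\delta\sqrt p)$, under the conditions of (10) with $\delta$ in place of $t_*$.

## IV. PROOF OF THEOREM 1

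For an array $x_{i,t}$, write $\langle x\rangle=\sum_{t\le T}\operatorname{avg}_ix_{i,t}$. We omit indices inside these brackets.

By condition 2, $\bar b_t=\sum_{s<t}\bar g_s$ and $\bar R_t=\lambda I+\sum_{s<t}\pi_{t,s}\bar Q_s$. Put $E_{j,t}=R_{j,t}-\bar R_t$. Suppose that $\epsilon_{i,s}\le1/3$ for all $i$ and all $s<t$. Then $0\preceq Q_{i,s}\preceq I$, and conditions 3 and 4 give

$$\bar R_t\succeq\lambda I,\qquad\|E_{j,t}\|\le\tau,\qquad R_{j,t}\succeq63L\,I .$$

Hence $\epsilon_{i,t}\le2/\sqrt{63}+11/63^2<1/3$. By induction these bounds always hold, and the algorithm is well defined.

We will use a perturbation bound. If $X\succeq\mu I\succ0$, $Y\succ0$ and $\|X-Y\|\le\eta$, then

$$\|X^{-1}y\|\le(1+\eta/\mu)\|Y^{-1}y\|,\qquad y^TX^{-1}y\le(1+\eta/\mu)\,y^TY^{-1}y.\tag{11}$$

Indeed, $X^{-1}=(I+X^{-1}(Y-X))Y^{-1}$ and $Y\preceq(1+\eta/\mu)X$.

Define

$$M_t=\bar R_t^{-1},\quad v_t=M_t(\bar b_t+\bar c_t),\quad z_{i,t}=w_{i,t}-v_t,\quad a_{i,t}=u_{i,t}^T(w-w_{i,t}),$$

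and let $Z^2=\langle\|z\|^2\rangle$ and $S^2=\langle\|Mg\|^2\rangle$. Expanding the quadratic $f_{i,t}$ around $w_{i,t}$ gives

$$\operatorname{avg}_jf_{i,t}(w_{j,t})-f_{i,t}(w)=2g_{i,t}^T(w-\bar w_t)+\operatorname{avg}_j\big(u_{i,t}^T(z_{j,t}-z_{i,t})\big)^2-a_{i,t}^2 .$$

Since $\operatorname{avg}_{i,j}\|z_{j,t}-z_{i,t}\|^2\le2\operatorname{avg}_i\|z_{i,t}\|^2$, we obtain

$$\frac{\mathrm{Regret}_T(w)}N\le2\sum_t\bar g_t^T(w-v_t)-2\sum_t\bar g_t^T\bar z_t+2Z^2-\langle a^2\rangle.\tag{12}$$

To bound the first sum, note that $v_t$ minimizes

$$\Psi_t(x)=\lambda\|x\|^2-2\bar b_t^Tx+\sum_{s<t}\pi_{t,s}\operatorname{avg}_i\|x-w_{i,s}\|^2_{Q_{i,s}} .$$

Curvature terms are nonnegative whenever they arrive, so $\Psi_{t+1}(x)\ge\Psi_t(x)-2\bar g_t^Tx$. Minimizing both sides gives

$$\min\Psi_{t+1}\ge\min\Psi_t-2\bar g_t^Tv_t-\|\bar g_t\|_{M_t}^2 .$$

We sum over $t$ and use $\min\Psi_1=0$ and $\min\Psi_{T+1}\le\Psi_{T+1}(w)$ to get

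$$2\sum_t\bar g_t^T(w-v_t)\le\lambda\|w\|^2+\langle(1-\epsilon)a^2\rangle+\sum_t\|\bar g_t\|^2_{M_t}.\tag{13}$$

For the second sum in (12), we have $R_{j,t}z_{j,t}=(b_{j,t}-\bar b_t)+(c_{j,t}-\bar c_t)-E_{j,t}v_t$. By (3), this reads

$$\begin{aligned}
\bar R_tz_{j,t}={}&\sum_{s<t}\sum_i[K_{t,s}-J]_{ji}\,g_{i,s}\\
&+\sum_{s<t}\sum_i[P_{t,s}-\pi_{t,s}J]_{ji}\,Q_{i,s}(z_{i,s}+v_s-v_t)-E_{j,t}z_{j,t}.
\end{aligned}\tag{14}$$

Both double sums average to zero over $j$. Thus $\bar z_t=-M_t\operatorname{avg}_jE_{j,t}z_{j,t}$, and the Cauchy–Schwarz inequality gives $|\sum_t\bar g_t^T\bar z_t|\le\tau SZ$. Now (12) and (13) yield

$$\frac{\mathrm{Regret}_T(w)}N\le\lambda\|w\|^2+\sum_t\|\bar g_t\|_{M_t}^2+2\tau SZ+2Z^2-\langle\epsilon a^2\rangle.\tag{15}$$

The next lemma bounds the disagreement $Z$ by a quantity that does not involve the delay $L$.

**Lemma 1.** $Z\le1.1\,\tau S$.

*Proof.* Condition 1 gives $\|\bar R_{s+k}-\bar R_s\|\le k+L$. By (11),

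$$\|M_{s+k}y\|\le\big(1+(k+L)/\lambda\big)\|M_sy\|.\tag{16}$$

Let $V_k^2=\sum_{s\le T-k}\|v_{s+k}-v_s\|^2$ and $V=\max_{k\le L}V_k$. The triangle inequality gives $V_k\le(1+k/L)V$ for all $k$.

Multiply (14) by $M_t$, group the terms by the lag $k=t-s$, and apply the triangle inequality for the norm $\langle\|\cdot\|^2\rangle^{1/2}$. By (16) and conditions 3 and 4,

$$Z\le\sum_k\kappa_k\Big[\Big(1+\frac{k+L}\lambda\Big)S+\frac{Z+V_k}\lambda\Big]+\frac{\tau Z}\lambda\le\frac{33}{32}\tau S+\frac{\tau}{32L}(Z+V).\tag{17}$$

For $k\le L$, the definition of $v_t$ gives

$$\bar R_{s+k}(v_{s+k}-v_s)=\sum_{m=s}^{s+k-1}\bar g_m+\sum_m(\pi_{s+k,m}-\pi_{s,m})\operatorname{avg}_iQ_{i,m}(z_{i,m}+v_m-v_s).$$

Only indices with $|m-s|<L$ contribute to the last sum. Multiply by $M_{s+k}$, group the terms by $m-s$, and take the Euclidean norm over $s$. Using (16), we get

$$V\le\frac{33}{32}LS+\frac{2L}\lambda(Z+V).$$

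As $2L/\lambda\le1/32$, this implies $Z+V\le(32Z+33LS)/31$. Substituting in (17) and using $\tau\le L$ gives $Z\le(33\tau S+Z)/31$, which is the claim. □

Let $h_{i,t}$ and $\ell_{i,t}$ be the largest values of $u_{i,t}^TX^{-1}u_{i,t}$ and $\|X^{-1}u_{i,t}\|$, respectively, over

$$X\in\{R_{i,t},\ \bar R_t,\ W_t\},\qquad W_t=\lambda I+\sum_{s\le t}\bar Q_s .$$

These matrices dominate $63L\,I$ and differ pairwise by at most $2L$ in norm. By (11), each maximum is at most $1.04$ times the value at any one of the three. Since also $h\le1/63$, (2) gives

$$\sqrt h+h+10\tau^2\ell^2\le\epsilon\le2\sqrt h+11\tau^2\ell^2.\tag{18}$$

We have $g=u(r+a)$, so Lemma 1 gives

$$2\tau SZ+2Z^2\le5\tau^2S^2\le10\tau^2\langle\ell^2(\sigma^2+a^2)\rangle.\tag{19}$$

Put $q_t=\|\operatorname{avg}_iu_{i,t}r_{i,t}\|_{M_t}$. Then $q_t\le\sigma\operatorname{avg}\sqrt h$ and $\|\bar g_t\|_{M_t}\le q_t+\operatorname{avg}(\sqrt h\,|a|)$. We square, and use $2q_t|a|\le q_t^2+a^2$ and Jensen's inequality:

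$$\|\bar g_t\|^2_{M_t}\le q_t^2+\sigma^2\operatorname{avg}h^{3/2}+\operatorname{avg}\big[(\sqrt h+h)a^2\big].\tag{20}$$

Insert (19) and (20) in (15). By (18), the total coefficient of every $a_{i,t}^2$ is nonpositive, so no bound on the estimates is needed. What remains is

$$\frac{\mathrm{Regret}_T(w)}N\le\lambda\|w\|^2+\sum_tq_t^2+\sigma^2\langle h^{3/2}+10\tau^2\ell^2\rangle.\tag{21}$$

By convexity, $\sum_tq_t^2\le\sigma^2\langle u^TMu\rangle$. The identity $M_t-W_t^{-1}=M_t(W_t-\bar R_t)W_t^{-1}$, the bound $\|W_t-\bar R_t\|\le L$ and (18) give

$$\begin{aligned}
u^TMu&\le(1-\epsilon)u^TW^{-1}u+\epsilon h+L\ell^2\\
&\le(1-\epsilon)u^TW^{-1}u+2h^{3/2}+(\tau^2+L)\ell^2.
\end{aligned}\tag{22}$$

For differentiable concave $\varphi$ on $(0,\infty)$ and $X,Y\succ0$, Klein's inequality [14] states that $\operatorname{tr}[\varphi'(X)(X-Y)]\le\operatorname{tr}\varphi(X)-\operatorname{tr}\varphi(Y)$. Taking $X=W_t$ and $Y=W_{t-1}$ and summing gives

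$$\langle(1-\epsilon)\,u^T\varphi'(W)u\rangle\le\operatorname{tr}\varphi(W_T)-p\,\varphi(\lambda).$$

For $\varphi(x)=\log x$, $-1/x$ and $-2/\sqrt x$, the right side is at most $p\log(1+T/(p\lambda))$, $p/\lambda$ and $2p/\sqrt\lambda$, respectively.

Jensen's inequality and $\|u\|\le1$ give $(u^TW^{-1}u)^{3/2}\le u^TW^{-3/2}u$. We also have $1-\epsilon\ge2/3$, $\lambda\ge64$ and the termwise bounds $h,\ell\le1.04/\lambda$. Hence

$$\langle\ell^2\rangle\le2p_T/\lambda,\qquad\langle h^{3/2}\rangle\le4p_T/\sqrt\lambda\le p_T/2 .$$

It follows that $\langle3h^{3/2}+(11\tau^2+L)\ell^2\rangle\le p_T(2+22\tau^2/\lambda)$. Together with (21) and (22), this proves (4).

Finally, let $x=T/(p\lambda)$. The function $\log\frac{1+\lambda x}{1+x}$ is increasing and concave in $x$, vanishes at $0$, and exceeds $2$ at $1$. Therefore $p\log(1+x)+2p_T\le p\log(1+T/p)$. For $\lambda=64\Lambda$ we also have $22p\tau^2/\lambda\le\Lambda$, which proves (5). □

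## V. PROOFS OF THEOREM 2 AND THE COROLLARY

It suffices to construct distributions over admissible data and comparators under which every algorithm has large expected regret. Padding with zeros shows that $\mathcal V_T$ is nondecreasing in $T$ and $p$. We write $e_k$ for the coordinate vectors.

We begin with (7). Distant groups of nodes are used in [11], and data held constant over blocks in [4]. The new ingredient is a strong negative correlation between the two groups.

Take sets $\mathcal S,\mathcal S'$ of equal size $N'\ge N/4$ at distance at least $2\Delta$. Let $B\ge1$ be an integer with $B^2\le p$ and $B^3\Delta\le T$, and put $\gamma=1/(4B)$. Assign $B$ blocks of $\Delta$ rounds to each coordinate $k\le B^2$.

Independently for each block, draw uniform signs $X,X'$ with $\Pr(X=X')=\gamma$. Throughout a block of coordinate $k$, the nodes of $\mathcal S$ receive $(e_k,X/4)$, those of $\mathcal S'$ receive $(e_k,X'/4)$, and all others receive $(0,0)$. In such a round, the network loss of a vector with $k$th entry $x$, minus that of the zero vector, is

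$$N'(2x^2-\xi x),\qquad\xi=(X+X')/2.\tag{23}$$

Every node is at distance at least $\Delta$ from one of the two sets. Its estimates during the block are therefore functions of earlier blocks, the algorithm's randomness and at most one of $X,X'$. Given this information, the mean of $\xi$ has absolute value at most $\gamma$, so (23) has mean at least $-N'\gamma^2/8$. Over the $B\Delta$ rounds of a coordinate, the total is at least $-N'\Delta/(128B)$ for every node.

Let $\Xi_k$ be the sum of $\xi$ over the blocks of coordinate $k$. Define the comparator $w'$ by $w'_k=\operatorname{sign}(\Xi_k)/(4B)$, with $\operatorname{sign}(0)=0$ and all other entries zero. Its total in (23) is zero if $\Xi_k=0$, and at most $-N'\Delta/(8B)$ otherwise. The event that exactly one block has $\xi\ne0$ shows that

$$\Pr(\Xi_k\ne0)\ge B\gamma(1-\gamma)^{B-1}\ge3/16 .$$

The expected regret over the $B^2$ coordinates is thus at least

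$$B^2\cdot\frac{(3-1)N'\Delta}{128B}\ge\frac{N\Delta B}{256}.\tag{24}$$

Moreover, $\|w'\|\le1/4$ and all residuals have magnitude at most $1/2$. For $T\ge\Delta$, the choice $B=\lfloor\min\{\sqrt p,(T/\Delta)^{1/3}\}\rfloor$ proves (7). For $T<\Delta$, the network is also $T$-separated, and we use $B=1$.

The logarithmic term needs a scalar construction that loses only an additive constant. It perturbs the running mean, as in the quadratic game of [12], and conditions on an event that keeps every residual at most $1$.

**Lemma 2.** *For integers $n_0\ge64$ and $n\ge0$, there are random reals $y_s$, $n_0<s\le n_0+n$, and $\omega$ with $\mathbb E\omega=0$, $|\omega|\le4/\sqrt{n_0}$ and $|y_s-\omega|\le1$, such that*

$$\mathbb E\sum_s\big[(y_s-\hat y_s)^2-(y_s-\omega)^2\big]\ge\log\frac{n_0+n+1}{n_0+1}-6$$

*whenever each $\hat y_s$ depends only on earlier $y$'s and independent randomness.*

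*Proof.* Put $\eta_s=4(n_0s)^{-1/4}\le1/2$ and $\alpha_s=1-\eta_s$. Given signs $\chi_s$, define

$$\mu_{n_0}=0,\quad y_s=\mu_{s-1}+\alpha_s\chi_s,\quad\mu_s=\mu_{s-1}+\alpha_s\chi_s/s,\quad\omega=\mu_{n_0+n}.$$

Thus $\mu_s$ is the mean of $n_0$ zeros and the $y$'s up to index $s$. The usual update of a sum of squared deviations gives

$$n_0\omega^2+\sum_s(y_s-\omega)^2=\sum_s(1-1/s)\alpha_s^2.\tag{25}$$

Let $U_k=\sum_{n_0<s\le k}\alpha_s\chi_ss^{-3/4}$. For independent uniform signs, its variance is at most $2/\sqrt{n_0}$. By Kolmogorov's inequality, the event $\mathcal G=\{\max_k|U_k|\le2n_0^{-1/4}\}$ has probability at least $1/2$.

We draw the signs uniformly *conditioned on* $\mathcal G$. Symmetry gives $\mathbb E\omega=0$, and summation by parts gives

$$|\omega-\mu_{s-1}|=\Big|\sum_{k\ge s}k^{-1/4}(U_k-U_{k-1})\Big|\le s^{-1/4}\max_k|U_k-U_{s-1}|\le\eta_s .$$

Hence $|y_s-\omega|\le1$ and $|\omega|\le4/\sqrt{n_0}$.

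Let $\zeta_s$ be the conditional mean of $\chi_s$ given the earlier signs. The conditioned law has relative entropy at most $\log2$ from the uniform law. The chain rule and Pinsker's inequality give $\sum_s\mathbb E\zeta_s^2\le2\log2$. Also, $\mathbb E(y_s-\hat y_s)^2\ge\alpha_s^2(1-\mathbb E\zeta_s^2)$. By (25), the expected regret is at least

$$\sum_s\frac{\alpha_s^2}s-2\log2\ge\sum_s\frac1s-\sum_s\frac{2\eta_s}s-2\log2 .$$

The last sum is at most $32/\sqrt{n_0}\le4$, and the claim follows. □

For (6), take $p$ independent copies of Lemma 2 with $n_0=64p$ and $n=\lfloor T/p\rfloor$. Present them in turn, giving all nodes $(e_k,y_s)$ during copy $k$. The comparator $(\omega_1,\dots,\omega_p)$ has norm at most $1/2$, and

$$\mathcal V_T/N\ge p\log\frac T{65p^2}-6p\ge p\log\frac T{p^2}-11p.$$

A single round with common data $(e_1,X)$ and comparator $Xe_1$, for a uniform sign $X$, gives $\mathcal V_T\ge N$.

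For (8), first run the block construction with $B=\lfloor\sqrt p\rfloor$, which takes at most $T/2$ rounds. Then run $p$ independent copies of Lemma 2 with $n_0=64p\Delta$ and $n=\lfloor T/(2p)\rfloor$, giving all nodes $(e_k,w'_k+y_s)$ during copy $k$. Use the comparator $w_k=w'_k+\omega_k$. Since $|\omega_k|\le1/(2\sqrt{p\Delta})$, we have $\|w\|\le3/4$ and $\sigma\le1$.

The $\omega_k$ are centered and independent of the first phase. Replacing $w'$ by $w$ therefore raises the expected comparator loss of that phase by at most $NB^3\Delta/(4p\Delta)\le Np/4$. By (24) and Lemma 2,

$$\mathcal V_T/N\ge\frac{\Delta\sqrt p}{512}-\frac p4+p\log\frac T{130p^2\Delta}-6p .$$

This implies (8) and completes the proof of Theorem 2. □

For the Corollary, we need separated networks that mix quickly. We use a lifted walk in the manner of [13].

**Lemma 3.** *For every $\Delta$, some $\Delta$-separated network has $t_{\rm mix}\le256\Delta$.*

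*Proof.* Let $m=8\Delta$ and take the nodes $(x,y)\in\mathbb Z_m\times\{0,1\}$. Row $(x,y)$ of $\Gamma$ puts weight $1-1/m$ on $(x+y,y)$ and weight $1/m$ on $(x+y,1-y)$. This matrix is doubly stochastic, and we use the undirected graph of its support. An edge changes $x$ by at most one, so the sets $1\le x\le2\Delta$ and $4\Delta<x\le6\Delta$ show that the graph is $\Delta$-separated.

Consider $2m$ steps of the walk. Every node with the opposite $y$ is reached by a single flip of $y$ at a suitable step in $\{1,\dots,m\}$. Every node with the same $y$ is reached by flips at steps $k$ and $k+l$, for a suitable $l\in\{1,\dots,m\}$ and each $k\in\{1,\dots,m\}$. Thus all entries of $\Gamma^{2m}$ are at least $m^{-1}(1-1/m)^{2m}\ge1/(8N)$.

We can then write $\Gamma^{2m}=\frac18J+\frac78\Gamma'$ with $\Gamma'$ doubly stochastic. Hence $\|\Gamma^{32m}-J\|_\infty\le2(7/8)^{16}<1/4$. □

*Proof of the Corollary.* Put

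$$F=p\log(1+\sqrt T/p),\quad\lambda_1=\min\{p,\sqrt T\},\quad\lambda_2=\min\{t_*^{2/3}T^{1/3},\,t_*\sqrt p\}.$$

Then $\lambda_1\le2F$ and $F\le\sqrt T$.

We first prove the upper bound in (9). If $T\le t_*$, the zero estimate has regret at most $3NT$. If $T>t_*$, then $t_*\le\lambda_2\le T$, and we take $\lambda=1024(\lambda_1+\lambda_2)$. This is admissible for Scheme A, and also for Scheme C when $T\ge p^2$. In both cases $\tau\le4t_*$, and

$$p\log(1+T/(p\lambda))\le2F,\qquad p_T\le\lambda_1,\qquad p_Tt_*^2/\lambda\le\lambda_2 .$$

So (4) is $O(F+\lambda_2)$.

For the lower bound, let $p'=\min\{p,\lfloor e^{-11}\sqrt T\rfloor\}$. If $p'=0$, then $F<e^{11}$, and $\mathcal V_T/N\ge1$ is $\Omega(F)$. Otherwise, (6) in dimension $p'$ gives $\mathcal V_T/N\ge p'\log(\sqrt T/p')$. This is $\Omega(F)$ if $p'=p$, and $\Omega(\sqrt T)$ if $p'<p$.

If $t_*<256$, the second term of (9) is $O(\lambda_1)=O(F)$. If $t_*\ge256$, it follows from (7) and Lemma 3 with $\Delta=\lfloor t_*/256\rfloor$. This proves (9).

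Under the conditions of (10), we have $p=O(t_*\sqrt p)$. The upper bound then follows from (5), with Scheme A or C. For the lower bound, apply (8) with $\Delta=\lfloor t_*/256\rfloor$, and put $x=\Delta/\sqrt p$. For $C_0$ large enough,

$$\log(p^2\Delta)+12=\tfrac52\log p+\log x+12\le x/1024 .$$

Hence $\mathcal V_T^*\ge p\log T+\Delta\sqrt p/1024$. □

## VI. CONCLUDING REMARKS

We have shown that the global regret of distributed least squares has the centralized coefficient of $\log T$ in every dimension, and that the additional cost of a slowly mixing network is $\Theta(Nt_{\rm mix}\sqrt p)$ in the worst case. This cost can be attained with vector messages, and longer messages cannot lower its order.

Compared with the algorithm of [1], each node stores a $p\times p$ matrix and needs a bound on the mixing parameters. Our guarantees concern the node-averaged regret of [1], and are not claimed for each node separately. We leave open whether the additive $\rho^{-1/2}\log N$ of Scheme B can be removed.
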